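# A Trace Law for Inductive Gradient Adjustment in Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations (INRs) learn fine detail slowly because of spectral bias. Inductive Gradient Adjustment (IGA) counters this by building one $n\times n$ matrix $S$ from $n$ sampled coordinates and reusing it for all the others. In this paper we determine what this reuse costs in the linear dynamics model. When gradient descent has loss of order $T^{-\theta}$, we prove that IGA asymptotically multiplies the loss by $\frac1n\operatorname{tr}S^{-\theta}$ for stationary kernels and spatially homogeneous signals. A weighted version holds up to constants for ReLU networks of any fixed depth and for signals with edges. The law yields a phase transition. For a signal of smoothness $s$ in dimension $d$, IGA can match the exact balancing of $n$ eigenvalues, up to a constant, if and only if $s<d/2$. For $s>d/2$, no stable shared matrix reduces the loss by more than a factor of order $n$. We also show that random sampling within groups loses a further power of $n$ when $d\ge2$, and that averaging two coprime groupings restores the full gain for ReLU networks.

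## 1. Introduction

An INR stores an image, a shape or a scene in a multi-layer perceptron (MLP) that maps coordinates to values. Training one is slow, because the neural tangent kernel (NTK) gives high frequencies small eigenvalues. Flattening the top of the spectrum permits a larger learning rate, but the kernel matrix of a whole image is too large to decompose.

Shi et al. (2025) proposed a shortcut, IGA. They split the coordinates into $n$ groups, sample one point per group, and build an adjustment matrix from the sampled kernel. They then apply that same matrix at every position within the groups. Their justification is a one-step estimate, which is informative when residuals are nearly constant on each group.

However, late in training the residual consists of detail much finer than a group. It is then unclear what a matrix designed for $n$ coarse modes does to it. We therefore ask: **for which signals is a shared matrix as good as an exact adjustment, and what is the best that any shared matrix can do?**

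One might expect sharing to work best for smooth signals. We find the opposite: it is lossless in order exactly below the Sobolev embedding threshold $s=d/2$. Fine detail is spread over all eigenvectors of the shared matrix, including those that must be damped for stability. For a smooth signal, this small and slowly learned fraction dominates the loss. Our contributions are as follows.

- We prove a trace law for the asymptotic loss under any stable positive definite shared matrix.
- We find the optimal gain at every smoothness outside the kernel's native space, and show that aligned sampling attains it. For homogeneous signals, the lower bound also covers time-varying matrices chosen with full knowledge of the signal.
- We find the exact order of the gain under random sampling, and give a coprime construction that removes the smoothness barrier.

## 2. Related Work

**Implicit neural representations.** Spectral bias (Rahaman et al., 2019) is often treated through the architecture, for example by positional encoding (Tancik et al., 2020). IGA changes the optimizer instead. Hidekel and Raviv (2026) replace its sampled kernel by a Fourier filter, bound the distance from that filter to exact balancing, and report faster training than IGA. We know of no earlier loss asymptotics or lower bounds for shared adjustment matrices.

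**Spectral preconditioning.** Eigenvalue balancing appears in EigenPro (Ma and Belkin, 2017), and Geifman et al. (2024) analyze it for wide networks. Abedsoltan et al. (2024) prove that a Nyström approximation nearly preserves its condition number. These methods change a fixed number of directions. IGA changes a fixed *fraction* of all directions, so their guarantees do not transfer.

**Loss asymptotics and aliasing.** Velikanov and Yarotsky (2021) derived the power-law loss of unadjusted training from the diagonal singularity of the NTK. The case $S=I$ of our formula is theirs, and Appendix B builds on their analysis of that singularity. Our proofs use semiclassical measures (Gérard, 1991) and the $J$-method of interpolation (Bergh and Löfström, 1976). Grouping frequencies into alias classes is classical in multigrid analysis (Brandt, 1977). The idea of separating aliases by coprime grids comes from signal processing (Vaidyanathan and Pal, 2011).

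## 3. Method

In this section we write IGA as an operator and define its gain. We then introduce the coprime variant and state the results.

### 3.1 Connecting inductive adjustment with the loss curve

We use the linear dynamics model with densely sampled coordinates in $\Omega=[0,1]^d$. Let $k$ be the NTK and $K$ its integral operator on $L^2(\Omega)$, scaled so that $\|K\|=1$. For $m\ge2$, put $h=1/m$ and divide $\Omega$ into $n=m^d$ groups $Q_j=c_j+Q$, where $Q=(0,h)^d$. A shared matrix $S\succeq0$ acts by
$$(P_Su)(c_i+x)=\sum_j S_{ij}\,u(c_j+x),\qquad x\in Q .$$
With the learning rate absorbed into $S$, the IGA update for a signal $y$ is
$$r_{t+1}=(I-KP_{S_t})\,r_t,\qquad r_0=y. \tag{1}$$
We call $S$ **admissible** if it meets the usual step-size condition $\|K^{1/2}P_SK^{1/2}\|\le1$. Vanilla gradient descent is $S=I$.

For a constant matrix $S$, and for a set $\mathcal S$ of admissible matrices, define the loss ratios
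$$R(S)=\lim_{T\to\infty}\frac{\|r_T\|^2}{\|(I-K)^Ty\|^2},\qquad 
R_*(\mathcal S)=\liminf_{T\to\infty}\ \inf_{S_0,\dots,S_{T-1}\in\mathcal S}\frac{\|r_T\|^2}{\|(I-K)^Ty\|^2}.$$
We write $R_*$ when $\mathcal S$ contains all admissible matrices. The asymptotic PSNR gain is $-10\log_{10}R$ dB.

A **sample** consists of points $x_j\in\overline{Q_j}$. It is **aligned** if $x_j-c_j$ does not depend on $j$. Put $K_e=\frac1n[k(x_i,x_j)]_{ij}$ and
$$S_{\eta,\lambda}=\eta\lambda\max(K_e,\lambda)^{-1},\qquad \eta,\lambda>0, \tag{2}$$
where the maximum is applied to eigenvalues. This is the clipping matrix of Shi et al., with learning rate $\eta$ and their threshold $\lambda=\lambda_{end+1}(K_e)$.

### 3.2 Coprime gradient adjustment

Take pairwise coprime integers $m_1,\dots,m_J\in[m,2m]$, such as $m$ and $m+1$. For the grouping with $m_i$ groups per axis, let $K_i$ be the matrix $K_e$ of an aligned sample, and let $P^{(i)}$ denote sharing over that grouping. We replace $P_S$ in (1) by
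$$P_{\rm cop}=\frac{\eta_0}{J}\sum_{i=1}^J P^{(i)}_{K_i^{-1}}, \tag{3}$$
where $\eta_0>0$ depends only on the kernel (Lemma A.1). This uses $J$ matrices of dimension $O(n)$.

### 3.3 Theoretical Analysis

We assume that the kernel decays like $|\xi|^{-\alpha}$ at frequency $\xi$, with $\alpha>d$. We also assume that the signal has energy of order $\rho^{-2s}$ above frequency $\rho$, with $0<s<\alpha/2$, and that its fine detail at distinct locations is uncorrelated. Put
$$\theta=2s/\alpha\in(0,1).$$
Appendix A.1 states these assumptions formally, and they apply to all four theorems. Appendix B verifies them for ReLU MLPs of any depth, with or without positional encoding, where $\alpha=d+1$. It also verifies them for Matérn random fields and for indicators of smooth shapes such as balls, where $s=1/2$.

The constant $\kappa\ge1$ measures how the high-frequency rate of the kernel varies over $\Omega$. It equals $1$ if $k$ is **stationary**, that is, a function of $x-x'$. A signal is **homogeneous** if its fine detail is evenly distributed over $\Omega$. The constants $c,C>0$ depend only on $k$, $y$ and $J$.

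**Theorem 3.1 (trace law).** *For every admissible $S\succ0$, the limit $R(S)$ exists. There are weights $w_j\ge0$, summing to one and independent of $S$, such that*
$$\kappa^{-2}\sum_jw_j(S^{-\theta})_{jj}\ \le\ R(S)\ \le\ \kappa^{2}\sum_jw_j(S^{-\theta})_{jj}.$$
*If $k$ is stationary and $y$ is homogeneous, then*
$$R(S)=\tfrac1n\operatorname{tr}S^{-\theta}.$$

For comparison, the exact adjustment $\max(K,\lambda)^{-1}$ has ratio $\lambda^\theta$ (Appendix A.3). Balancing about $n$ eigenvalues means $\lambda=n^{-\alpha/d}$, which gives the benchmark $n^{-2s/d}$. Define
$$\Phi_J(n)=\begin{cases}n^{-2s/d},& s<Jd/2,\\ n^{-J}\log n,& s=Jd/2,\\ n^{-J},& s>Jd/2.\end{cases}$$

**Theorem 3.2 (phase transition).**

*(a) Every admissible $S\succ0$ has $R(S)\ge c\,\Phi_1(n)$.*

*(b) For an aligned sample and any $\lambda>0$, the matrix $S_{\eta_0/\lambda,\lambda}$ is admissible and has $R\le C(\lambda^\theta+\Phi_1(n))$.*

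*(c) If $s<d/2$ or $y$ is homogeneous, then $R_*\ge c\,\Phi_1(n)$.*

*(d) Let $k$ be stationary, $y$ homogeneous and $s>d/2$. For aligned samples, $K_e^{-1}$ is admissible, and*
$$\lim_{n\to\infty} nR(K_e^{-1})=\lim_{n\to\infty} n\inf_{S\succ0\text{ admissible}}R(S)=\operatorname{tr}K^\theta<\infty,$$
$$\liminf_{n\to\infty} nR_*\ge(12-16\ln2)\operatorname{tr}K^\theta .$$

Thus a shared matrix can reach the benchmark exactly when $s<d/2$. Since $12-16\ln2>0.909$, in the setting of (d) no admissible schedule beats the fixed matrix $K_e^{-1}$ by more than $0.42$ dB as $n\to\infty$. Next we show that alignment matters.

**Theorem 3.3 (unaligned sampling).** *Let $d\ge2$. For a given sample, let $R_e$ be the infimum of $R$ over admissible matrices of the form (2).*

*(a) Every sample has $R_e\le Cn^{-2\theta/d}$.*

*(b) If the $x_j$ are independent and uniform in their groups, then $\mathbb E R_e\ge cn^{-2\theta/d}$.*

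*(c) Suppose that $\eta$ is such that every sample has an admissible $S_{\eta,\lambda}$. Then $\eta\le Cn^{2/d}$. Moreover, the set $\mathcal S$ of all admissible matrices (2) with this $\eta$ has $R_*(\mathcal S)\ge cn^{-2\theta/d}$.*

As $\alpha>d\ge2$ and $\theta<1$, the ratio $n^{-2\theta/d}$ exceeds $\Phi_1(n)$ by a power of $n$. Part (c) covers largest-residual sampling whenever the learning rate is admissible for every possible selection. Finally, coprime groupings move the threshold from $d/2$ to $Jd/2$.

**Theorem 3.4 (coprime groupings).** *The operator (3) is admissible and has $R\le C\,\Phi_J(n)$. Conversely, every admissible positive definite operator $\sum_iP^{(i)}_{S_i}$ with $S_i\succeq0$ has $R\ge c\max(n^{-2s/d},n^{-J})$.*

For ReLU networks, $s<(d+1)/2\le d$. Two groupings therefore reach the benchmark for every signal in our class.

### 3.4 Consequences for Implementation

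**Sampling strategy.** The theory favors the same offset in every group. The ablation of Shi et al. compares random and largest-residual sampling, but does not include this choice.

**Construction strategy.** For plain gradient descent, Shi et al. also propose raising the first $end$ eigenvalues to $\lambda_1$ and leaving the others unchanged. That matrix dominates $I$, so its admissible learning rates are at most $1$. For a stationary kernel and a homogeneous signal, the trace law then gives $R\ge(n-end+1)/n$. With $n=384$ and $end=20$, the gain of such a fixed matrix is below $0.23$ dB. Large gains come from (2) together with a larger learning rate.

## 4. Analysis on Simple Signals

The mechanism is easiest to see on a circle with a circulant $S$. There $P_S$ multiplies frequency $\xi$ by a factor that depends only on $\xi\bmod n$. Stability keeps the factor at $\xi=0$ of order one, so every multiple of $n$ is learned at about the vanilla speed. These frequencies carry a fraction $1/n$ of the fine detail. With two coprime groupings, a frequency is slow only if it is slow for both, and the fraction falls to about $1/n^2$. The proofs need neither periodicity nor a circulant $S$.

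A loss ratio $R$ saves a factor $R^{-1/\theta}$ in iterations. For ReLU networks, the theorems give the following orders for this factor.

| Signal | Exact, $n$ eigenvalues | Aligned IGA | Random-sample IGA | Two coprime groupings |
|---|---|---|---|---|
| Disc, $d=2$ | $n^{3/2}$ | $n^{3/2}$ | $n$ | $n^{3/2}$ |
| Ball, $d=3$ | $n^{4/3}$ | $n^{4/3}$ | $n^{2/3}$ | $n^{4/3}$ |
| Matérn, $d=2$, $s=1$ | $n^{3/2}$ | $(n/\log n)^{3/2}$ | $n$ | $n^{3/2}$ |
| Matérn, $d=2$, $s=5/4$ | $n^{3/2}$ | $n^{6/5}$ | $n$ | $n^{3/2}$ |

## 5. Conclusion

The gain of a shared adjustment is governed by a negative moment of its spectrum. This makes sharing order-optimal for rough signals and provably wasteful for smooth ones, a loss that coprime groupings repair. The results concern a fixed kernel, dense coordinates, admissible steps and $s<\alpha/2$, with $T\to\infty$ taken before $n\to\infty$. They do not cover Adam, feature learning or sine activations, and we report no experiments.

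## References

- Abedsoltan, A., Pandit, P., Rademacher, L., Belkin, M. On the Nyström approximation for preconditioning in kernel machines. AISTATS, 2024.
- Bergh, J., Löfström, J. *Interpolation Spaces*. Springer, 1976.
- Brandt, A. Multi-level adaptive solutions to boundary-value problems. *Math. Comp.* 31, 1977.
- Cho, Y., Saul, L. Kernel methods for deep learning. NeurIPS, 2009.
- Dupont, T., Scott, R. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.
- Geifman, A., Barzilai, D., Basri, R., Galun, M. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. *TMLR*, 2024.
- Gérard, P. Mesures semi-classiques et ondes de Bloch. Séminaire EDP, École Polytechnique, 1991.
- Hansen, F. An operator inequality. *Math. Ann.* 246, 1980.
- Hidekel, I. N., Raviv, D. Fast INR training by NTK preconditioning without the NTK. arXiv:2612.31098, 2026.
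- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Ma, S., Belkin, M. Diving into the shallows: a computational perspective on large-scale shallow learning. NeurIPS, 2017.
- Rahaman, N., et al. On the spectral bias of neural networks. ICML, 2019.
- Shi, K., Chen, H., Zhang, L., Gu, S. Inductive gradient adjustment for spectral bias in implicit neural representations. ICML, 2025. arXiv:2410.13271.
- Tancik, M., et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.
- Taylor, M. *Partial Differential Equations II*, 2nd ed. Springer, 2011.
- Vaidyanathan, P. P., Pal, P. Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.* 59, 2011.
- Velikanov, M., Yarotsky, D. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
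- Zworski, M. *Semiclassical Analysis*. AMS, 2012.

# Appendix

Appendix A states the assumptions and proves the theorems. Appendix B verifies the assumptions for the examples.

## A. Theoretical Analysis

### A.1 Analysis framework

Put $\varepsilon=T^{-1/\alpha}$, so that $\varepsilon^{2s}=T^{-\theta}$. Write $\dot{\mathbb R}^d=\mathbb R^d\setminus\{0\}$. Let $\psi(\varepsilon D)$ be the Fourier multiplier $\psi(\varepsilon\xi)$, and let
$$\operatorname{Op}(b)u(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}\,b(x,\varepsilon\xi)\,\hat u(\xi)\,d\xi .$$
Functions in $L^2(\Omega)$ are extended by zero.

**Kernel.** The kernel $k$ is continuous and positive semidefinite, and the following hold for some $\alpha>d$.

- **(K1)** $\langle Ku,u\rangle\asymp\|u\|^2_{H^{-\alpha/2}(\mathbb R^d)}$ for $u\in L^2(\Omega)$. Equivalently, the reproducing kernel Hilbert space $\mathcal H$ is $H^{\alpha/2}(\Omega)$ with an equivalent norm.
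- **(K2)** There is a smooth $a>0$ on $\Omega\times\dot{\mathbb R}^d$, homogeneous of degree $-\alpha$ in $\xi$, such that $\varepsilon^{-\alpha}\operatorname{Op}(b)K-\operatorname{Op}(ab)\to0$ in operator norm on $L^2(\Omega)$ for each $b\in C_c^\infty(\Omega^\circ\times\dot{\mathbb R}^d)$.

We set $\kappa=\sup a(x,\xi)/a(x',\xi)$.

**Signal.** The signal is the restriction to $\Omega$ of a real $y\in L^2(\mathbb R^d)$, and the following hold for some $0<s<\alpha/2$.

- **(Y1)** $\int_{|\xi|>\rho}|\hat y|^2\le C\rho^{-2s}$ for all $\rho>0$.
- **(Y2)** There are a neighborhood $\Omega'$ of $\Omega$ and a finite measure $\nu$ on $\Omega'\times\mathbb S^{d-1}$ with the following properties. The measure is nonzero over $\Omega$ and gives no mass to points $x$ with a rational coordinate. With $\xi=\rho\omega$ and $d\mu=\nu(dx,d\omega)\,\rho^{-2s-1}d\rho$,
$$\varepsilon^{-2s}\int\phi(x)\,[\psi(\varepsilon D)y](x+z)\,\overline{[\psi'(\varepsilon D)y](x)}\,dx\ \longrightarrow\ \mathbf 1_{z=0}\int\phi\,\psi\,\overline{\psi'}\,d\mu$$
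for all $\psi,\psi'\in C_c^\infty(\dot{\mathbb R}^d)$, $\phi\in C_c(\Omega')$ and $z\in\mathbb Q^d$ with $z+\operatorname{supp}\phi\subset\Omega'$.

The signal is homogeneous if $\nu=dx\otimes\sigma$ over $\Omega$ for some measure $\sigma$ on the sphere.

We use three standard facts.

- **(F1)** (Zworski, 2012, Ch. 4.) For matrix symbols in a bounded subset of $C_c^\infty$, we have uniformly $\|\operatorname{Op}(b)\|\le C\|b\|_{C^N}$ for some $N=N(d)$, $\operatorname{Op}(b)\operatorname{Op}(b')=\operatorname{Op}(bb')+O(\varepsilon)$, and $\operatorname{Op}(b)^*=\operatorname{Op}(b^*)+O(\varepsilon)$. Also $\operatorname{Op}(b)\mathbf 1_E=O(\varepsilon^\infty)$ if $E$ is at positive distance from the $x$-support of $b$.
- **(F2)** (Löwner–Heinz; Hansen, 1980.) The map $B\mapsto B^\theta$ preserves the order of positive operators, and $(V^*BV)^\theta\succeq V^*B^\theta V$ for every isometry $V$.
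- **(F3)** (Dupont and Scott, 1980, with Sobolev embedding.) Let $\mathcal P$ be the polynomials of degree less than $\alpha/2$. For $f\in\mathcal H$ and a cube $B\subset\Omega$ of side $\ell$, some $q\in\mathcal P$ satisfies $\|f-q\|^2_{L^\infty(B)}\le C\ell^{\alpha-d}|f|^2_{H^{\alpha/2}(B)}$. Over disjoint cubes, these squared seminorms sum to at most $C\|f\|_{\mathcal H}^2$.

Finally, put $f_x=(f(c_j+x))_j$. Then $S$ is admissible if and only if
$$\int_Q f_x^\top Sf_x\,dx\le\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H. \tag{4}$$

### A.2 Basic Lemmas

Lemmas A.1 and A.2 describe admissible and sampled matrices. Lemmas A.3 and A.4 reduce training to $n$-dimensional dynamics. Lemma A.5 supplies the upper bounds.

Let $V$ be the isometry $Ve_j=\sqrt n\,\mathbf 1_{Q_j}$, and put $\bar K=V^*KV$.

**Lemma A.1.** *(a) Every admissible $S$ satisfies $S\preceq\bar K^{-1}\preceq Ch^{-\alpha}I$. Moreover, $(\bar K^\theta)_{jj}\ge c\,\Phi_1(n)$ for all $j$.*

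*(b) There is $\eta_0>0$, independent of $n$, such that $\eta_0K_e^{-1}$ is admissible for every aligned sample. If $k$ is stationary, one can take $\eta_0=1$.*

*Proof.* (a) Admissibility gives $P_S^{1/2}KP_S^{1/2}\preceq I$, and $P_S^{1/2}V=VS^{1/2}$. Hence $S^{1/2}\bar KS^{1/2}\preceq I$, that is, $S\preceq\bar K^{-1}$. For $|\xi|_\infty\le\pi/h$,
$$|\widehat{Vv}(\xi)|^2\ge ch^d\Big|\sum_jv_je^{-ic_j\cdot\xi}\Big|^2 .$$
By (K1) and Parseval's identity, $\bar K\succeq ch^\alpha I$. By (K1) and (F2),
$$(\bar K^\theta)_{jj}\ge c\|Ve_j\|^2_{H^{-s}}\ge ch^d\int_{|\xi|\le\pi/h}(1+|\xi|)^{-2s}d\xi\ge c\,\Phi_1(n).$$

(b) The quantity $\frac1nv^\top K_e^{-1}v$ is the least squared $\mathcal H$-norm of an interpolant of $v$ on the sample. Let $x_j=c_j+x_0$, and let $Ef$ be a bounded Sobolev extension of $f$. Then $Ef(\cdot+x-x_0)$ interpolates $f_x$. So $\frac1nf_x^\top K_e^{-1}f_x\le C\|f\|^2_{\mathcal H}$, and integration over $Q$ gives (4). For stationary $k$, all aligned samples have the same $K_e$. Using the sample with offset $x$, and $f$ itself as the interpolant, gives $C=1$. ∎

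**Lemma A.2.** *(a) Let $z\in\mathbb R^n$ be supported on disjoint cubes of $L^d$ groups each. Suppose that on each cube, $\sum z_jq(x_j)=0$ for all $q\in\mathcal P$. Then $z^\top K_ez\le C(Lh)^\alpha|z|^2$.*

*(b) If $\alpha\ge2$, the matrices of any two samples satisfy $K_e\preceq2K_e'+Ch^2I$.*

*Proof.* We have $z^\top K_ez=\frac1n\sup_{\|f\|_{\mathcal H}\le1}\big(\sum_jz_jf(x_j)\big)^2$.

(a) Subtract the polynomial from (F3) on each cube. Cauchy–Schwarz gives the bound $Cn^{-1}L^d(Lh)^{\alpha-d}|z|^2$.

(b) Apply (F3) on $Q_j$, then the equivalence of norms on $\mathcal P$, then Poincaré's inequality. This gives
$$(\operatorname{osc}_{Q_j}f)^2\le Ch^{2-d}\|\nabla f\|^2_{L^2(Q_j)}+Ch^{\alpha-d}|f|^2_{H^{\alpha/2}(Q_j)} .$$
Hence $\frac1n\sum_j|f(x_j)-f(x_j')|^2\le Ch^2\|f\|^2_{\mathcal H}$, which implies the claim. ∎

On $Q\times\dot{\mathbb R}^d$, put $a_j(x,\xi)=a(c_j+x,\xi)$ and $A=\operatorname{diag}(a_j)$, and let
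$$M_t=(I-AS_{t-1}/T)\cdots(I-AS_0/T).$$
Let $\mu_j$ and $\nu_j$ be the parts of $\mu$ and $\nu$ over $Q_j$, translated to $Q$.

**Lemma A.3.** *Fix $n$. Let $\chi=\phi(x)\psi(\xi)$, where $\phi\in C_c^\infty(Q)$ and $\psi\in C_c^\infty(\dot{\mathbb R}^d)$ take values in $[0,1]$. Uniformly over admissible schedules,*
$$T^\theta\|r_T\|^2\ge\sum_j\int\chi^2|M_Te_j|^2\,d\mu_j-o(1). \tag{5}$$
*For a constant admissible $S\succ0$,*
$$T^\theta\|r_T\|^2\longrightarrow\mathcal L(S):=\sum_j\int|e^{-AS}e_j|^2\,d\mu_j . \tag{6}$$

*Proof.* Constants in this proof may depend on $n$ and the cutoffs. The $S_t$ are uniformly bounded by Lemma A.1. Write $P_t=P_{S_t}$. Fix a radially nonincreasing $\beta\in C_c^\infty(\mathbb R^d)$ that equals $1$ near $0$.

*Step 1: an energy bound.* Split $y=f+g$ with $f=\beta(\varepsilon D)y$. By (Y1) and $2s<\alpha$, we have $\|g\|^2\le C\varepsilon^{2s}$ and $\|f\|^2_{\mathcal H}\le CT\varepsilon^{2s}$. Since $P_tKP_t\preceq P_t$,
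$$\begin{aligned}\|r_{t+1}-g\|^2_{\mathcal H}-\|r_t-g\|^2_{\mathcal H}&=-2\langle r_t-g,P_tr_t\rangle+\langle KP_tr_t,P_tr_t\rangle\\&\le-\tfrac12\langle r_t,P_tr_t\rangle+2\langle g,P_tg\rangle .\end{aligned}$$
Summing over $t$ and applying Cauchy–Schwarz gives
$$\frac1T\sum_{t<T}\|P_tr_t\|\le C\varepsilon^s. \tag{7}$$

*Step 2: localization.* Define the isometry $Wu=(\mathbf 1_Q\,u(c_j+\cdot))_j$ into $L^2(\mathbb R^d;\mathbb C^n)$. Put $X=\operatorname{Op}(\chi)W$, so that $\|X\|\le1$. Choose a real $\tilde\chi\in C_c^\infty(Q\times\dot{\mathbb R}^d)$ equal to $1$ on $\operatorname{supp}\chi$, and put $G=\operatorname{Op}(A\tilde\chi)$. Then
$$XP_t=S_tX,\qquad TXK=GX+o(1). \tag{8}$$
The first identity is exact. The second follows from (K2) applied in each group, because by (F1) the factor $\mathbf 1_Q$ can be inserted or removed at cost $O(\varepsilon^\infty)$.

Let $Z_t=(I-GS_{t-1}/T)\cdots(I-GS_0/T)$. Products of at most $T$ such factors are uniformly bounded. Therefore (1), (7) and (8) give
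$$Xr_T=Z_TXy+o(\varepsilon^s). \tag{9}$$

Define $\tilde M_t$ like $M_t$, with $A\tilde\chi$ in place of $A$. Each of its factors is $I+O(1/T)$ in every $C^N$ norm. Hence the symbols $\tilde M_t-I$, $t\le T$, stay in a bounded subset of $C_c^\infty$. By (F1), the operators $I+\operatorname{Op}(\tilde M_t-I)$ satisfy the recursion for $Z_t$ with error $O(\varepsilon/T)$ per step. Consequently
$$Z_T\operatorname{Op}(\chi)=\operatorname{Op}(\chi M_T)+O(\varepsilon),\qquad \operatorname{Op}(\chi)^*Z_T=\operatorname{Op}(\chi M_T)+O(\varepsilon). \tag{10}$$

*Step 3: the lower bound.* Choose $\psi_0\in C_c^\infty(\dot{\mathbb R}^d)$ equal to $1$ near $\operatorname{supp}\psi$, and put $Y=([\psi_0(\varepsilon D)y](c_j+\cdot))_j$. Then $\|Y\|\le C\varepsilon^s$ and $Xy=\operatorname{Op}(\chi)Y+O(\varepsilon^\infty)$. For matrix symbols $B$ supported near $\operatorname{supp}\chi$, we claim that
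$$\varepsilon^{-2s}\|\operatorname{Op}(B)Y\|^2=\sum_j\int|Be_j|^2d\mu_j+o(1). \tag{11}$$
If the entries of $B$ are finite sums of products of a function of $x$ and a function of $\xi$, this is (Y2). In particular, cross terms between different groups vanish. Such symbols are dense in $C^N$, and bounded subsets of $C_c^\infty$ are precompact in $C^N$. By (F1), (11) therefore holds uniformly on bounded subsets. Taking $B=\chi M_T$ and using (9) and (10) proves (5).

*Step 4: constant $S$.* Now $M_T\to e^{-AS}$ locally uniformly. Letting $\chi\uparrow1$ in (5) gives the lower bound in (6).

For the upper bound, put $U_t=(I-KP_S)^t$. Conjugation by $P_S^{1/2}$ and the spectral theorem give $\|U_t\|\le C_S$ and $\|U_TK^{1/2}\|\le C_ST^{-1/2}$. Take $\psi(\xi)=\beta(\delta\xi)-\beta(\xi/\delta)$ with $0<\delta<1$, and put $\phi^\sharp=\sum_j\phi(\cdot-c_j)$. Split $y$ into
$$y_1=\beta(\varepsilon D/\delta)y,\quad y_2=(1-\beta(\delta\varepsilon D))y,\quad y_3=(1-\phi^\sharp)\psi(\varepsilon D)y,\quad y_4=\phi^\sharp\psi(\varepsilon D)y .$$
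By (Y1) and (Y2), the upper limits of $\varepsilon^{-2s}\|U_Ty_i\|^2$ for $i=1,2,3$ are at most
$$C\delta^{\alpha-2s},\qquad C\delta^{2s},\qquad C\int_{x\in\Omega}(1-\phi^\sharp)^2\psi^2d\mu,$$
with $C$ independent of $\delta$ and $\phi$. The last integral tends to zero as $\phi\uparrow\mathbf 1_Q$, because $\nu$ gives no mass to group boundaries.

Next, $y_4=X^*Y+O(\varepsilon^{1+s})$. The adjoint of (8) gives $(I-KP_S)X^*=X^*(I-GS/T)+o(1/T)$. Telescoping yields $U_TX^*=X^*Z_T+o(1)$. By (10) and (11), $\limsup\varepsilon^{-2s}\|U_Ty_4\|^2\le\mathcal L(S)$. Apply the triangle inequality, let $\phi\uparrow\mathbf 1_Q$, and then let $\delta\to0$. ∎

If $b>0$ is homogeneous of degree $-\alpha$ in $\xi$ and $g\ge0$, radial integration gives
$$\int g(b)\,d\mu_j=\frac1\alpha\int_0^\infty g(u)u^{\theta-1}du\int b^{-\theta}d\nu_j . \tag{12}$$
In particular, $\mathcal L(I)=\gamma\sum_j\int a_j^{-\theta}d\nu_j\in(0,\infty)$, where $\gamma=\Gamma(\theta)/(\alpha2^\theta)$.

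**Lemma A.4.** *(a) If $\|S\|\le\eta$ for all $S\in\mathcal S$, then $R_*(\mathcal S)\ge\kappa^{-2}\eta^{-\theta}$.*

*(b) If $y$ is homogeneous, then $R_*\ge\kappa^{-2}(12-16\ln2)\,\frac1n\operatorname{tr}\bar K^\theta$.*

*Proof.* Put $H_t=A^{1/2}S_tA^{1/2}$ and $N_T=(I-H_{T-1}/T)\cdots(I-H_0/T)$. Then $M_T=A^{1/2}N_TA^{-1/2}$, so $|M_Te_j|^2\ge\kappa^{-1}|N_Te_j|^2$.

(a) On $\operatorname{supp}\chi$ and for large $T$, we have $|N_Te_j|\ge(1-\eta\kappa a_j/T)^T$. Apply (5), let $\chi\uparrow1$, and use (12).

(b) All the $\mu_j$ coincide, so we need to bound the Frobenius norm of $N_T$. By Lemma A.1, $H_t\preceq B:=A^{1/2}\bar K^{-1}A^{1/2}$. Let $v_0$ be a unit eigenvector of $B$ with eigenvalue $b$. Put $v_{t+1}=(I-H_t/T)v_t$ and $\tau=v_0^\top v_T$. Then
$$|v_t|^2-|v_{t+1}|^2\ge\frac{2-\|B\|/T}{T}\,v_t^\top H_tv_t .$$
By Cauchy–Schwarz, with $b'=b/(1-\|B\|/(2T))$,
$$(1-\tau)^2=\Big(\frac1T\sum_tv_0^\top H_tv_t\Big)^2\le\frac bT\sum_tv_t^\top H_tv_t\le\frac{b'}2(1-\tau^2).$$
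Hence $|v_T|\ge p(b')$, where $p(u)=\max\{0,(2-u)/(2+u)\}$.

Let $a_{\max}=\max_ja_j$. In a suitable order, the eigenvalues of $B$ are at most $a_{\max}/\lambda_i(\bar K)$. Summing over an eigenbasis gives, uniformly on $\operatorname{supp}\chi$,
$$\|N_T\|_F^2\ge\sum_ip\big(a_{\max}/\lambda_i(\bar K)\big)^2-o(1).$$
Now use (5), (12) and $a_{\max}\le\kappa a_j$. This yields $R_*\ge\kappa^{-2}c_\theta\frac1n\operatorname{tr}\bar K^\theta$, where
$$c_\theta=\frac{\int_0^\infty p(u)^2u^{\theta-1}du}{\int_0^\infty e^{-2u}u^{\theta-1}du}.$$
This is the mean of the nonincreasing function $e^{2u}p(u)^2$ under a Gamma law of shape $\theta$. These laws increase stochastically with $\theta$. Hence $c_\theta\ge c_1=12-16\ln2$. ∎

**Lemma A.5.** *Write (3) as $P_S$ on the common refinement of the $J$ groupings. Then every diagonal entry of $S^{-\theta}$ is at most $C\,\Phi_J(n)$. In particular, $(K_e^\theta)_{jj}\le C\,\Phi_1(n)$ for aligned samples. These bounds hold for every $s\in(0,\alpha/2)$, independently of the signal.*

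*Proof.* Index the refined groups by their corners, which lie in $(m_1\cdots m_J)^{-1}\mathbb Z^d\cap[0,1)^d$. The cosets of $m_i^{-1}\mathbb Z^d$ split this set into *$i$-grids*. Let $\mathbf K_i$ act as $K_i$ on each $i$-grid. Then $S=\frac{\eta_0}J\sum_i\mathbf K_i^{-1}$, so $S^{-1}\preceq C\mathbf K_i$ for every $i$.

For $l\ge0$, choose weights $\rho_l$ on $\{0,\dots,2^l-1\}^d$ such that
$$\sum_v\rho_l(v)q(v)=q(0)\quad(q\in\mathcal P),\qquad|\rho_l|^2\le C2^{-dl}.$$
For small $l$, take $\rho_l=\delta_0$. For large $l$, convergence of Riemann sums on the finite-dimensional space $\mathcal P$ gives $q(0)^2\le C2^{-dl}\sum_vq(v)^2$, and duality supplies $\rho_l$.

Fix a corner $o$. We treat $o\in[0,1/2]^d$; otherwise, reverse the displacements below in the coordinates where $o$ exceeds $1/2$. Let $l_*$ be the largest $l$ with $2^l-1\le m/(4J)$. For $l\le l_*$, put
$$E_l=\sum_{v_1,\dots,v_J}\rho_l(v_1)\cdots\rho_l(v_J)\,e_{\,o+v_1/m_1+\dots+v_J/m_J}.$$
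All these corners lie in $[0,1)^d$. By coprimality they are distinct, and two of them share an $i$-grid only if their $v_{i'}$ agree for all $i'\ne i$.

Put $u_l=E_l-E_{l+1}$ for $l<l_*$, and $u_{l_*}=E_{l_*}$. Then $e_o=\sum_lu_l$. With $b_l=2^{-Jdl}$ and $t_l=(2^lh)^\alpha$, we claim that
$$|u_l|^2\le Cb_l,\qquad u_l^\top S^{-1}u_l\le Ct_lb_l. \tag{13}$$
The first bound is immediate. For $l<l_*$, telescope $u_l$ into $J$ tensor products, where the $i$-th has the factor $\rho_l-\rho_{l+1}$ in position $i$. On each $i$-grid, this term annihilates $\mathcal P$ and is supported in a cube of $2^{l+1}$ groups per side. Lemma A.2(a) and $S^{-1}\preceq C\mathbf K_i$ then give the second bound. For $l=l_*$, it follows from $t_{l_*}\ge c$ and $\|K_i\|\le\sup|k|$.

By Hölder's inequality, (13) gives $u_l^\top S^{-\tau}u_l\le Ct_l^\tau b_l$ for $0\le\tau\le1$. Let $\delta=\min(\theta,1-\theta)$. For $l\le l'$,
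$$\begin{aligned}|u_l^\top S^{-\theta}u_{l'}|&\le(u_l^\top S^{-\theta-\delta}u_l)^{1/2}(u_{l'}^\top S^{-\theta+\delta}u_{l'})^{1/2}\\&\le C\,2^{-\alpha\delta(l'-l)/2}\,(t_l^\theta b_l)^{1/2}(t_{l'}^\theta b_{l'})^{1/2}.\end{aligned}$$
Summing over $l$ and $l'$ gives
$$(S^{-\theta})_{oo}\le C\sum_lt_l^\theta b_l=Ch^{2s}\sum_{l\le l_*}2^{(2s-Jd)l}\le C\,\Phi_J(n).\qquad∎$$

### A.3 Proof of Theorem 3.1

By (6), $R(S)=\mathcal L(S)/\mathcal L(I)$. Put $H=A^{1/2}SA^{1/2}$. Since $e^{-AS}=A^{1/2}e^{-H}A^{-1/2}$, the quantity $|e^{-AS}e_j|^2$ is within a factor $\kappa$ of $(e^{-2H})_{jj}$. Radial integration gives
$$\int(e^{-2H})_{jj}\,d\mu_j=\gamma\int(H^{-\theta})_{jj}\,d\nu_j .$$
Moreover,
$$(H^{-\theta})_{jj}=\frac{\sin\pi\theta}{\pi a_j}\int_0^\infty t^{-\theta}\big((S+tA^{-1})^{-1}\big)_{jj}\,dt .$$
We have $(\kappa a_j)^{-1}I\preceq A^{-1}\preceq\kappa a_j^{-1}I$. Rescaling $t$ shows that $(H^{-\theta})_{jj}$ is within a factor $\kappa^{1-\theta}$ of $a_j^{-\theta}(S^{-\theta})_{jj}$. The two-sided bound follows, with $w_j$ proportional to $\int a_j^{-\theta}d\nu_j$. In the stationary homogeneous case, $\kappa=1$ and $w_j=1/n$. ∎

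For the benchmark, expand $y$ in eigenfunctions of $K$, with coefficients $y_i$. Exact adjustment has loss $\sum_{\lambda_i<\lambda}(1-\lambda_i/\lambda)^{2T}y_i^2$. Any finite set of modes decays exponentially, and $\log(1-\lambda_i/\lambda)/\log(1-\lambda_i)\to1/\lambda$. Comparison with (6) for $S=I$, at times $(1\pm\delta)T/\lambda$ with $\delta\to0$, gives the ratio $\lambda^\theta$.

### A.4 Proof of Theorem 3.2

(a) Lemma A.1(a) and (F2) give $S^{-\theta}\succeq\bar K^\theta$, whose diagonal entries are at least $c\,\Phi_1(n)$. Apply Theorem 3.1.

(b) Here $S=\eta_0\max(K_e,\lambda)^{-1}\preceq\eta_0K_e^{-1}$, so $S$ is admissible by Lemma A.1(b). Also $S^{-\theta}\preceq C(K_e^\theta+\lambda^\theta I)$. Apply Lemma A.5 and Theorem 3.1.

(c) If $s<d/2$, use Lemma A.4(a) with $\eta=Ch^{-\alpha}$. If $y$ is homogeneous, use Lemmas A.4(b) and A.1(a).

(d) By Lemma A.1 and the trace law,
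$$\operatorname{tr}\bar K^\theta\le n\inf_SR(S)\le nR(K_e^{-1})=\operatorname{tr}K_e^\theta .$$
The operators $V\bar KV^*$ and $VK_eV^*$ have step kernels that converge uniformly to $k$. Hence each of their ordered eigenvalues converges to the corresponding eigenvalue of $K$. Fatou's lemma gives $\liminf\operatorname{tr}\bar K^\theta\ge\operatorname{tr}K^\theta$.

Choose $\theta'\in(d/\alpha,\theta)$. Lemma A.5 with this exponent gives $\operatorname{tr}K_e^{\theta'}\le C$, so $\lambda_i(K_e)^\theta\le Ci^{-\theta/\theta'}$. By dominated convergence, $\operatorname{tr}K_e^\theta\to\operatorname{tr}K^\theta<\infty$. The bound on $R_*$ follows from Lemma A.4(b) with $\kappa=1$. ∎

### A.5 Proof of Theorem 3.3

(a) Let $K_e'$ come from an aligned sample. By Lemma A.2(b), the matrices $\max(K_e,h^2)$ and $K_e'+h^2I$ bound each other up to constants. For small $c$, the matrix $S=c\max(K_e,h^2)^{-1}$ is therefore at most $\eta_0K_e'^{-1}$, and so is admissible. By (F2), $S^{-\theta}\preceq C(K_e'^\theta+h^{2\theta}I)$. Since $\Phi_1(n)\le Ch^{2\theta}$, Lemma A.5 and Theorem 3.1 prove the claim.

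For the other two parts, let $v_j$ be the first coordinate of the center of $Q_j$. Apply (4) with $f$ equal to the first coordinate function. Jensen's inequality shows that every admissible $S$ satisfies
$$v^\top Sv\le Cn. \tag{14}$$

(b) By Markov's inequality for polynomials, there is $L_0\ge2$ such that any sample in a cube of $L_0^d$ groups determines a polynomial in $\mathcal P$. Put $L=L_0+1$, and take $\lfloor m/L\rfloor^d$ disjoint cubes of $L^d$ groups. On each cube, let $z$ be the component of $v$ orthogonal to the sampled polynomials. Set $z=0$ elsewhere.

On each cube, $z\ne0$ almost surely. Indeed, condition on the points in a subcube of $L_0^d$ groups. At most one $q\in\mathcal P$ matches $v$ there, and such a $q$ is nonconstant. It therefore matches $v$ at a further uniform point with probability zero.

By scaling, $h^{-2}|z|^2$ is a sum over the cubes of independent, bounded, positive variables with a common law that does not depend on $n$. Hence $|z|^2\ge cnh^2$ with probability tending to one.

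Let $S=S_{\eta,\lambda}$ be admissible. Then $S^{-1}\preceq(K_e+\lambda I)/(\eta\lambda)$. Lemma A.2(a) and (14) give
$$|z|^4=(z^\top v)^2\le(z^\top S^{-1}z)(v^\top Sv)\le Cn\,\frac{h^\alpha+\lambda}{\eta\lambda}\,|z|^2 .$$
So on the event above, $\eta\lambda/(h^\alpha+\lambda)\le Ch^{-2}$ for all admissible pairs $(\eta,\lambda)$.

Call $j$ central if $x_j$ is at distance at least $h/4$ from $\partial Q_j$. This has probability $2^{-d}$. For central $j$, a bump of radius $h/4$ interpolates $e_j$ and has squared norm at most $Ch^{d-\alpha}$. Thus $(K_e^{-1})_{jj}\le Ch^{-\alpha}$, and
$$S_{jj}\le\eta\lambda\min(\lambda^{-1},Ch^{-\alpha})\le Ch^{-2}.$$
Jensen's inequality gives $(S^{-\theta})_{jj}\ge(S_{jj})^{-\theta}\ge ch^{2\theta}$. Theorem 3.1 now yields $\mathbb ER_e\ge ch^{2\theta}(2^{-d}-o(1))$. Bounded $n$ is covered by Theorem 3.2(a).

(c) Pair adjacent groups along the first axis. Place both sample points of each pair at the same point of the common face. Let $z$ equal $-1$ on the left member of each pair, $+1$ on the right member, and $0$ on unpaired groups. Then $K_ez=0$, so $S_{\eta,\lambda}z=\eta z$. Also $z^\top v=h|z|^2/2$ and $|z|^2\ge n/2$. By (14),
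$$Cn\ge\eta\,\frac{(z^\top v)^2}{|z|^2}\ge\frac{\eta h^2n}8 .$$
Hence $\eta\le Ch^{-2}$, and Lemma A.4(a) completes the proof. ∎

### A.6 Proof of Theorem 3.4

An average of admissible operators is admissible, so (3) is admissible by Lemma A.1(b). The upper bound follows from Lemma A.5 and Theorem 3.1, applied to the common refinement.

For the converse, each summand $P^{(i)}_{S_i}$ is itself admissible. By Lemma A.1(a), their sum has norm at most $Ch^{-\alpha}$. Lemma A.4(a) then gives $R\ge cn^{-2s/d}$. The refinement has at most $Cn^J$ groups, so Theorem 3.2(a) gives $R\ge cn^{-J}$. ∎

## B. Verification of the Assumptions

### B.1 ReLU networks

Let $\iota$ be a smooth embedding of an open cube containing $\Omega$ into a Euclidean space. It may be the identity. It may also be a positional encoding with frequencies $\pi,2\pi,\dots,2^b\pi$ on each axis, in which case the kernel is stationary.

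Put $F(\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. With He-scaled weights and unit bias variance, the NTK is given by the recursion (Cho and Saul, 2009; Jacot et al., 2018)
$$k_1=\Sigma_1=\iota(x)\cdot\iota(x')+1,\qquad \Sigma_{l+1}=\sqrt{q_lq_l'}\,F(\vartheta_l)+1,\qquad k_{l+1}=\Sigma_{l+1}+(1-\vartheta_l/\pi)k_l .$$
Here $q_l=\Sigma_l(x,x)$, $q_l'=\Sigma_l(x',x')$ and $\cos\vartheta_l=\Sigma_l/\sqrt{q_lq'_l}$.

**Lemma B.1.** *For $L\ge2$, the kernel $k_L$ satisfies (K1) and (K2) with $\alpha=d+1$.*

*Proof.* Write $x'=x+\rho\omega$. We claim that $1-\cos\vartheta_l=\rho^2g_l$, where $g_l$ is positive and smooth in $(x,\rho,\omega)$ up to $\rho=0$, and $g_l(x,0,\cdot)$ is a positive definite quadratic form. For $l=1$, this holds because $\hat\iota=(\iota,1)/\sqrt{q_1}$ is an embedding into an open hemisphere. For the induction step,
$$\sqrt{q_{l+1}q'_{l+1}}\,(1-\cos\vartheta_{l+1})=\Big[\sqrt{(q_l+1)(q_l'+1)}-\sqrt{q_lq_l'}-1\Big]+\sqrt{q_lq_l'}\,(1-F(\vartheta_l)).$$
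The bracket is smooth and nonnegative, and it vanishes on the diagonal. The function $(1-F(\vartheta))/\vartheta^2$ is smooth and positive, and $\vartheta_l=2\arcsin(\rho\sqrt{g_l/2})<\pi$. This proves the claim.

Thus $k_L(x,x+z)$ is smooth in $(x,|z|,z/|z|)$. Its term of degree one in $z$ is a linear function minus $\sum_{l<L}(z^\top G_l(x)z)^{1/2}$, with smooth matrices $G_l\succ0$. Such a kernel defines a classical pseudodifferential operator of order $-d-1$, whose principal symbol is the Fourier transform of that term (Taylor, 2011, Ch. 7). Here the symbol is
$$a(x,\xi)=c_d\sum_{l<L}(\det G_l)^{-1/2}(\xi^\top G_l^{-1}\xi)^{-(d+1)/2}>0 .$$
The composition formula gives (K2), with error $O(\varepsilon)$. Sobolev boundedness gives the upper bound in (K1).

Suppose that the lower bound fails. Then there are $u_i$ supported in $\Omega$ with $\|u_i\|_{H^{-\alpha/2}}=1$ and $\langle Ku_i,u_i\rangle\to0$. By Gårding's inequality and Rellich's theorem, a subsequence has a nonzero weak limit $u$.

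The power series of $\arcsin$ has nonnegative coefficients, so the Schur product theorem gives $k_{l+1}\succeq k_l/2$. Hence $k_L\succeq c\sqrt{q_1q_1'}\,F(\vartheta_1)$. The power series of $F(\arccos t)$ has nonnegative coefficients, and all its even coefficients are positive. It follows that $u$ annihilates $\sqrt{q_1}\,p(\hat\iota)$ for every even polynomial $p$. These functions are dense in the smooth functions near $\Omega$, because $\hat\iota$ embeds into an open hemisphere. So $u=0$, a contradiction. ∎

### B.2 Signals

**Lemma B.2.** *(a) Let $g$ be a centered stationary Gaussian field with spectral density $(1+|\xi|^2)^{-s-d/2}$, and let $\zeta\in C_c^\infty$ equal $1$ near $\Omega$. Almost surely, $y=\zeta g$ satisfies (Y1) and (Y2) and is homogeneous.*

*(b) Let $d\ge2$, and let $E\subset\Omega^\circ$ be a smooth domain. Suppose that $\partial E$ meets each nonzero rational translate of itself, and each rational coordinate hyperplane, in surface measure zero. Then $\mathbf 1_E$ satisfies (Y1) and (Y2) with $s=1/2$.*

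*Proof.* (a) The part of $y$ above frequency $\rho$ is a Gaussian vector in $L^2$. Its mean squared norm is $O(\rho^{-2s})$, and its variance in each unit direction is $O(\rho^{-2s-d})$. Gaussian concentration and the Borel–Cantelli lemma over dyadic $\rho$ give (Y1).

Near $\Omega$, we have $\psi(\varepsilon D)y=\psi(\varepsilon D)g+O(\varepsilon^\infty)$. The fields $\varepsilon^{-s}\psi(\varepsilon D)g$ have cross-covariances $O((1+|x-x'|/\varepsilon)^{-N})$ for every $N$. With $g$ in place of $y$, the mean of the left side of (Y2) therefore tends to the right side, with $d\mu=|\xi|^{-2s-d}\,dx\,d\xi$. By Isserlis' formula, its variance is $O(\varepsilon^d)$. By Gaussian hypercontractivity, its centered moment of order $2p$ is $O(T^{-dp/\alpha})$. Borel–Cantelli gives almost sure convergence for a countable dense family of test functions, and (Y1) extends it to all of them.

(b) Condition (Y1) follows from $\|y(\cdot+z)-y\|^2\le C|z|$. The convolution kernel of $\psi(\varepsilon D)$ has integral zero, so
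$$|\psi(\varepsilon D)y(x)|\le C_N(1+\operatorname{dist}(x,\partial E)/\varepsilon)^{-N}.$$
Let $x_0\in\partial E$ have unit normal $\mathbf n$. At $x_0+\varepsilon t\mathbf n$, the filtered signal converges to the filtered half-space profile. The Fourier transform of this profile in $t$ is $\pm i\psi(\rho\mathbf n)/\rho$. Dominated convergence and Plancherel's theorem give (Y2) for $z=0$, with $\nu$ equal to surface measure times $(\delta_{\mathbf n}+\delta_{-\mathbf n})/(2\pi)$.

For $z\ne0$, the limiting energy measures of the two factors are mutually singular. The cross term then tends to zero by Cauchy–Schwarz. ∎
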